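# Strict Bounds with Sup-Norm Priors: Discretization in Dimension exp(O(√N))

Claude

*Autonomous unpublished manuscript*

## Abstract

In the strict bounds method, a discretized primal problem and a dual problem bracket each endpoint of a confidence interval. This paper bounds the size of a discretization that makes the bracket narrow, for models constrained in the sup norm and $N$ arbitrary integrable kernels. For $0<\eta\le1$ there is a subspace of dimension at most $\exp(c\sqrt N/\eta)$, independent of the data, that reproduces the $N$ functional values of every model while increasing its norm by at most the factor $1+\eta$. Enlarging the prior ball by this factor therefore makes the discretized intervals conservative.

For fixed $\eta$, the order $\sqrt N$ is optimal in the worst case over kernels. Piecewise constant discretizations can require dimension exponential in $N$, and so can all discretizations if the sup norm is replaced by the one-norm. The upper bound is an existence theorem with a large universal constant.

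**Keywords.** Strict bounds, discretization error, duality, norming subspaces, low-rank matrices.

## 0 Preamble

Stark [20] compared two confidence envelopes for seismic velocity in Earth's core, based on 30 data and pointwise upper and lower bounds on the model. The inner envelope used 100 basis functions and might be too narrow. The outer one came from a dual problem and might be too wide. The distance between them was known only after both had been computed.

Suppose we must choose the basis in advance, and want a guarantee that holds for all data. A modest requirement is that every model of sup norm one have a discrete counterpart of sup norm at most two with the same predictions. For some sets of $N$ kernels, no piecewise constant discretization with fewer than $e^{N/24}$ cells meets this requirement. We shall see that $e^{c\sqrt N}$ well chosen basis functions always meet it, and that $\frac14e^{\sqrt N/8}$ are sometimes necessary.

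## 1 Introduction

Strict bounds are the extreme values of a functional over the models that obey the prior constraints and fit the data. The main result of [20] is the bracket

$$v(\tilde{\mathcal P})\ \ge\ v(\mathcal P)\ \ge\ v(\mathcal D)\tag{1}$$

relating the discretized primal, exact primal and dual problems, together with conditions for equality on the right. We add a quantitative bound on the left-hand gap for sup-norm problems, the class that contains the gravimetric example and the numerical seismic example of [20].

Earlier work bears on (1) in several ways.

- **Convergence.** Lang [9] controls the discretization error for kernels with bounded derivatives, and Stark [19] proves convergence in the travel-time problem. These results depend on the particular kernels.
- **Calibration.** Batlle *et al.* [1] shorten the intervals by improving the misfit threshold. Their models are already finite-dimensional.
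- **Discretizing the dual.** The dual requires the $L_1$ norms of combinations of the kernels. Following Bourgain, Lindenstrauss and Milman [2] and Talagrand [21], Reis and Rothvoss [15] show that $O(N/\eta^2)$ weighted terms give relative accuracy $\eta$. These sums do not supply a subspace of models obeying the prior bound.
- **Discretizing the primal.** For arbitrary kernels, the upper bounds I know come from nets or from polyhedral approximation of convex bodies [3]. They are exponential in $N$ at fixed accuracy. Requiring the discrete model to depend *linearly* on the original leads to the uniform approximation property, for which the work of Figiel, Johnson and Schechtman [6] gives exponential lower bounds.

We reduce the exponent in the primal bound from $N$ to $\sqrt N$, and prove that this order cannot be improved.

Section 2 states the results. Section 3 describes two naive constructions. Sections 4 and 5 prove the matrix results needed to improve them, and section 6 constructs the subspace. Section 7 applies it to strict bounds. Section 8 proves the lower bounds. Section 9 discusses limitations and the origins of the methods. Appendix A verifies some elementary inequalities.

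## 2 Strict Bounds and Their Discretization

### 2.1 Notation

The model space $\mathsf X$ is $L_\infty$ of a $\sigma$-finite measure space, with norm $\|\cdot\|$, and $\mathsf C_r=\{x:\|x\|\le r\}$. The data are

$$\boldsymbol\delta=\mathbf f^*[x_0]+\boldsymbol\epsilon,\qquad \mathbf f^*[x]=\Big(\int f_jx\Big)_{j=1}^n .$$

We are interested in $H[x]=\Psi(\int h_1x,\dots,\int h_dx)$, where $\Psi$ is any real function. The kernels $f_j,h_l$ are only assumed integrable. Their span is $\mathsf E\subset L_1$, of dimension $N$, where $1\le N\le n+d$.

The prior information is $x_0\in\mathsf C_1$. Pointwise bounds $x_-\le x_0\le x_+$ reduce to this case by translating and rescaling the model, provided the products of the kernels with $x_\pm$ are integrable.

The letter $c$ denotes positive universal constants, which may differ between occurrences; subscripted constants are fixed. We write $|a|$ for Euclidean length, $\wp$ for probability, $\mathrm{KL}$ for relative entropy and $\mathcal I$ for mutual information. All matrices are real and finite, with $\|W\|_1=\sum|W_{ij}|$ and $\langle W,M\rangle=\sum W_{ij}M_{ij}$.

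### 2.2 The Primal Problem

Choose $\Xi\subset\mathbf R^n$ with $\wp\{\boldsymbol\epsilon\in\Xi\}\ge1-\alpha$, and let $\mathsf D=\{x:\boldsymbol\delta-\mathbf f^*[x]\in\Xi\}$. For a finite-dimensional subspace $\mathsf S\subset\mathsf X$, put

$$v(\mathcal P_r)=\inf_{\mathsf C_r\cap\mathsf D}H,\qquad v(\tilde{\mathcal P}_r)=\inf_{\mathsf S\cap\mathsf C_r\cap\mathsf D}H .$$

Together with the corresponding suprema, these define closed intervals $\mathsf I_r$ and $\tilde{\mathsf I}_r$. An infeasible problem has value $+\infty$ and an empty interval. The interval $\mathsf I_1$ covers $H[x_0]$ with probability at least $1-\alpha$, whereas $\tilde{\mathsf I}_1$ need not.

### 2.3 Adequate Subspaces

For $\kappa\ge1$, call $\mathsf S$ *$\kappa$-adequate* if for every $x\in\mathsf X$ there is $\tilde x\in\mathsf S$ such that

$$\int g\tilde x=\int gx\quad\text{for all }g\in\mathsf E,\qquad\|\tilde x\|\le\kappa\|x\|.\tag{2}$$

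**Theorem 1.** *For every $N$-dimensional $\mathsf E\subset L_1$ and every $0<\eta\le1$, there is a $(1+\eta)$-adequate subspace $\mathsf S\subset L_\infty$ with*

$$\dim\mathsf S\le\exp(c\sqrt N/\eta).$$

*For this subspace, and for all $\boldsymbol\delta$, $\Xi$ and $\Psi$,*

$$\mathsf I_{1/(1+\eta)}\subset\tilde{\mathsf I}_1\subset\mathsf I_1\subset\tilde{\mathsf I}_{1+\eta}\subset\mathsf I_{1+\eta}.\tag{3}$$

**Theorem 2.** *Let $\mathsf E$ be spanned by the first $N$ Rademacher functions on $[0,1]$, and let $\mathsf S$ be $\kappa$-adequate, of dimension $m$.*

*(a) We have $m\ge\frac14\exp\big(\sqrt N/(4\kappa)\big)$.*

*(b) If $\mathsf S$ is the space of functions constant on the cells of a measurable partition, then $m\ge\exp\big(N/(6\kappa^2)\big)$.*

*(c) If the model space and the norm in (2) are replaced by $L_1[0,1]$ and its norm, then $m\ge(4\kappa)^{-1}\exp\big(N/(8\kappa^2)\big)$.*

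## 3 Naive Discretization

### 3.1 Nets

A finite-dimensional $\mathsf S$ is $\kappa$-adequate provided

$$\sup_{x\in\mathsf S\cap\mathsf C_1}\int gx\ \ge\ \|g\|_1/\kappa\quad\text{for all }g\in\mathsf E.\tag{4}$$

Indeed, the image of $\mathsf S\cap\mathsf C_\kappa$ in the dual of $\mathsf E$ is compact and convex. By (4), its support function dominates that of the image of $\mathsf C_1$, so it contains that image. □

For $0<\varepsilon<1$, the unit sphere of $\mathsf E$ has an $\varepsilon$-net $\{g_i\}$ with at most $(3/\varepsilon)^N$ points. The functions $\operatorname{sgn}g_i$ span a subspace satisfying (4) with $\kappa=1/(1-\varepsilon)$. To do better, we must replace the array $\operatorname{sgn}g_i(t)$ by a bounded array of much smaller rank.

### 3.2 Smoothing the Sign

As a substitute for rank we use the factorization norm, usually called $\gamma_2$:

$$\Gamma(M)=\min\big\{\max_i|a_i|\,\max_j|b_j|:\ M_{ij}=a_i\cdot b_j\big\}.$$

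It is a norm, and tensoring factorizations shows that it is submultiplicative under entrywise products. For $W\ne0$ define also

$$\rho(W)=\frac1{\|W\|_1}\inf\Big\{\sum_i|a_i|\sum_j|b_j|:\ W_{ij}=a_i\cdot b_j\Big\}.$$

For $\beta>0$ let

$$P(s)=\frac2\pi\int_0^{\beta s}\frac{\sin^2t}{t^2}\,dt .$$

Then $|P|\le1$ and $|s|-sP(s)\le2/(\pi\beta)$. The absolute values of the Taylor coefficients of $P$ sum to $\frac2\pi\int_0^\beta t^{-2}\sinh^2t\,dt\le e^{2\beta}$.

Take a nearly optimal factorization in the definition of $\rho(W)$, and put $M_{ij}=P(\hat a_i\cdot\hat b_j)$, where $\hat a=a/|a|$ and $\hat0=0$. Since $2/\pi<1$, we obtain

$$|M_{ij}|\le1,\qquad\Gamma(M)\le e^{2\beta},\qquad\langle W,M\rangle\ge\big(1-\rho(W)/\beta\big)\|W\|_1.\tag{5}$$

If $W$ has rank at most $N$, then

$$1\le\rho(W)\le N^{3/2}.\tag{6}$$

The lower bound is the Cauchy–Schwarz inequality. For the upper bound, take an Auerbach basis $(e_l)$ of the row space in the $\ell_1$ norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $a_i$ be the coordinate vector of row $i$, and let $b_j=(e_l(j))_l$. Then $\sum|a_i|\le\sqrt N\|W\|_1$ and $\sum|b_j|\le N$. □

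Estimate (5) would suffice if $\rho(W)$ were always $O(\sqrt N)$, but the identity matrix has $\rho=N$. We shall split $W$ into pieces with $\rho=O(\sqrt N)$, at an information cost of $O(\sqrt N)$.

## 4 Reweighting a Matrix

### 4.1 Trace Norms

Let $p,q$ be probability laws on the rows and columns of $K$. Write $\mathbb E_{p,q}$ for expectation under their product, and $\|K\|_{p,q}$ for the sum of the singular values of $(\sqrt{p_i}K_{ij}\sqrt{q_j})$. If $K_{ij}=a_i\cdot b_j$ on the supports, then

$$\|K\|_{p,q}\le\tfrac12\big(\mathbb E_p|a|^2+\mathbb E_q|b|^2\big).\tag{7}$$

The singular value decomposition gives a *balanced* factorization, in which $\mathbb E_paa^T=\mathbb E_qbb^T=\Omega$ is diagonal with positive entries $\omega_l$. Here $\operatorname{tr}\Omega=\|K\|_{p,q}$ and $\operatorname{tr}\Omega^2=\mathbb E_{p,q}K^2$, so

$$\|K\|_{p,q}^2\le\operatorname{rank}(K)\,\mathbb E_{p,q}K^2.\tag{8}$$

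Let $\bar K_i$ and $\bar K'_j$ be the row and column means, and put

$$K^\circ_{ij}=K_{ij}-\bar K_i-\bar K'_j+\mathbb E_{p,q}K,\qquad Q(p,q)=\|K^\circ\|_{p,q}.$$

Centering applies an orthogonal projection on each side, so $Q(p,q)\le\|K\|_{p,q}$. Adding a function of $i$ or a function of $j$ to $K$ leaves $Q$ unchanged.

**Lemma 3.** *Let $\nu,\mu$ be laws with $\|K\|_{\nu,\mu}\le R$ and $\mathbb E_{\nu,\mu}|K|\le L$, where $L>0$. If $1\le k\le R/L$, there are laws $p,q$ with*

$$\mathrm{KL}(p\|\nu)+\mathrm{KL}(q\|\mu)\le3k,\qquad\mathbb E_{p,q}K^2\le c_1RL/k .$$

The proof occupies the rest of this section. Multiplying $K$, $R$ and $L$ by $k/R$, we may assume $R=k$ and $L\le1$.

### 4.2 A Family of Minimization Problems

We deform the penalty $|t|$ into one that controls $t^2$. For $0\le\theta\le1$ put

$$\phi_\theta(t)=|t|\,w(\theta t),\qquad w(s)=\begin{cases}1-s,&s\le0,\\ \frac12(s-1+3e^{-s}),&s\ge0.\end{cases}$$

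Appendix A verifies that

$$|t|+\theta t^2\le5\phi_\theta(t),\tag{9}$$

$$\partial_\theta\phi_\theta(t)=-t\phi_\theta(t)+\tfrac\theta4\big(3t^3-|t|^3\big).\tag{10}$$

With $G=L+\mathbb E_{p,q}\phi_\theta(K)$, define

$$F_\theta(p,q)=\log\frac GL+\frac{Q(p,q)+\mathrm{KL}(p\|\nu)+\mathrm{KL}(q\|\mu)}k .$$

Each term is nonnegative. Let $y(\theta)$ be the minimum over the compact set of pairs $p\ll\nu$, $q\ll\mu$. Since $F$ is jointly continuous, $y$ is continuous. The choice $(\nu,\mu)$ gives $y(0)\le\log2+1<2$.

### 4.3 Conditions at a Minimum

Fix $\theta$ and a minimizer $(p,q)$. Abbreviate $\mathbb E=\mathbb E_{p,q}$, $\phi=\phi_\theta(K)$ and $Q=Q(p,q)$. Take a balanced factorization $K^\circ_{ij}=a_i\cdot b_j$; it has $\mathbb Ea=\mathbb Eb=0$.

Let $u_i$ and $u'_j$ have mean zero, and let $B$ be a symmetric matrix. For small $|s|$ put $p^s=(1+su)p$ and $q^s=(1+su')q$. By (7) and the properties of centering,

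$$Q(p^s,q^s)\le\tfrac12\mathbb E_{p^s}[a\cdot e^{-sB}a]+\tfrac12\mathbb E_{q^s}[b\cdot e^{sB}b],$$

with equality at $s=0$. Substitute this bound for $Q$ in $F_\theta(p^s,q^s)$. The result is a smooth function of $s$ with a minimum at zero. Its second derivative there, multiplied by $k$, gives

$$\begin{aligned}0\le{}&\frac{2k}G\mathbb E[uu'\phi]-\frac k{G^2}\big(\mathbb E[(u+u')\phi]\big)^2+\mathbb Eu^2+\mathbb Eu'^2\\&+\operatorname{tr}(\Omega B^2)-\mathbb E[u\,a\cdot Ba]+\mathbb E[u'\,b\cdot Bb].\end{aligned}\tag{11}$$

We use (11) three times. Superscripts on $a$ and $b$ denote coordinates.

**Row and column means.** Let $\bar\phi_i$ be the mean of $\phi$ along row $i$. Take $B=0$, $u'=0$ and $u=\bar\phi-\mathbb E\phi$. Then $\operatorname{Var}\bar\phi\le G^2/k$, so $\mathbb E\bar\phi^2\le2G^2$.

By (9), both $|\bar K_i|$ and $\theta\bar K_i^2$ are at most $5\bar\phi_i$. Hence $\mathbb E[|\bar K|\bar\phi]\le10G^2$ and $\theta\,\mathbb E|\bar K|^3\le50G^2$. The same holds for columns. Also $|\mathbb EK|\le5G$ and $|\mathbb EK|^3\le\mathbb E|\bar K|^3$. Therefore

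$$\big|\mathbb E[(K-K^\circ)\phi]\big|+\theta\,\mathbb E|K-K^\circ|^3\le cG^2.\tag{12}$$

**Correlation with the penalty.** Take $B=0$, $u=a^l$, $u'=b^l$, and sum over $l$. This gives

$$-\mathbb E[K^\circ\phi]\le GQ/k.\tag{13}$$

**The third moment.** Put $\tau_{ghl}=\mathbb E[a^ga^ha^l]$ and $S_l=\sum_{g,h}\tau_{ghl}^2/(\omega_g+\omega_h)$. Take $u=a^l$, $u'=0$ and $B_{gh}=\tau_{ghl}/(\omega_g+\omega_h)$. Then $\mathbb E[u\,a\cdot Ba]=S_l$ and $\operatorname{tr}(\Omega B^2)=S_l/2$, so $S_l\le2\omega_l$.

The tensor $\tau$ is symmetric, and Nesbitt's inequality states that

$$\frac{\omega_l}{\omega_g+\omega_h}+\frac{\omega_g}{\omega_h+\omega_l}+\frac{\omega_h}{\omega_l+\omega_g}\ge\frac32 .$$

Consequently $\frac12\sum\tau_{ghl}^2\le\sum_l\omega_lS_l\le2\operatorname{tr}\Omega^2$. The third-moment tensor $\tau'$ of $b$ obeys the same bound, by the same argument with the sign of $B$ reversed. By Cauchy–Schwarz,

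$$\mathbb E(K^\circ)^3=\sum\tau_{ghl}\tau'_{ghl}\le4\,\mathbb E(K^\circ)^2.\tag{14}$$

### 4.4 Following the Minimum

For real $t,s$ we have (appendix A)

$$3(t+s)^3-|t+s|^3\le3t^3-\tfrac12|t|^3+c|s|^3.\tag{15}$$

Apply this with $t=K^\circ$ and $s=K-K^\circ$. By (14) and the inequality $12t^2-\frac12|t|^3\le72|t|$,

$$\mathbb E\big[3K^3-|K|^3\big]\le72\,\mathbb E|K^\circ|+c\,\mathbb E|K-K^\circ|^3 .$$

Moreover $\mathbb E|K^\circ|\le4\,\mathbb E|K|\le20G$. Together with (10), (12) and (13), this gives

$$\partial_\theta F_\theta(p,q)=\frac{\mathbb E\,\partial_\theta\phi_\theta(K)}G\le\frac Qk+c(1+G).$$

The left side bounds the upper right derivative of $y$ at $\theta$, since the same pair $(p,q)$ is admissible for larger $\theta$.

Whenever $y(\theta)\le3$ we have $Q/k\le3$ and $G\le e^3L\le e^3$. The upper right derivative is then at most a universal constant $c_0\ge1$. Since $y$ is continuous and $y(0)<2$, it follows that $y(1/c_0)\le3$.

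A minimizer at $\theta=1/c_0$ therefore has total relative entropy at most $3k$. By (9), it also has $\mathbb EK^2\le5c_0e^3L$. This proves Lemma 3. □

## 5 Splitting a Matrix of Low Rank

Given $W\ne0$, draw a position $(I,J)$ with probabilities $|W_{ij}|/\|W\|_1$. A *message* is a finite-valued random variable $Z$ whose conditional law $\wp(z|i,j)$ depends only on $i$, or only on $j$. Put

$$W^z_{ij}=\wp(z|i,j)W_{ij}.$$

Then $\operatorname{rank}W^z\le\operatorname{rank}W$ and $\|W^z\|_1=\wp(z)\|W\|_1$. Given $Z=z$, the position has the law associated with $W^z$.

### 5.1 One Message

**Lemma 4.** *There is a universal $c_2\ge1$ with the following property. If $\operatorname{rank}W\le N$ and $\rho=\rho(W)>c_2\sqrt N$, then some message satisfies*

$$\mathbb E\,\rho(W^Z)\le0.995\,\rho,\qquad\mathcal I(Z;I,J)\le c_2(1+N/\rho).$$

*Proof.* Normalize $\|W\|_1=1$. Delete zero rows and columns; on those, the message will be drawn from its marginal law.

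**Change of weights.** Choose $W_{ij}=a'_i\cdot b'_j$ with $\sum|a'_i|=\sum|b'_j|=\sqrt{\rho'}$ and $\rho'\le1.001\rho$. Put

$$\nu_i=0.999\,|a'_i|/\sqrt{\rho'}+0.001\,\wp\{I=i\},$$

and define $\mu_j$ similarly. Let $K_{ij}=W_{ij}/(\nu_i\mu_j)$ and $R=\|K\|_{\nu,\mu}$. Then $\mathbb E_{\nu,\mu}|K|=1$. Applying (7) to $a'_i/\nu_i$ and $b'_j/\mu_j$ gives $R\le\rho'/0.999\le1.003\rho$.

If $W'_{ij}=t\,p_iq_jK_{ij}$ is a nonzero matrix and $t>0$, a balanced factorization and Cauchy–Schwarz give

$$\rho(W')\|W'\|_1\le t\,\|K\|_{p,q}.\tag{16}$$

In particular $R\ge\rho$.

**Deviant laws.** Let $K_{ij}=a_i\cdot b_j$ be balanced for $(\nu,\mu)$, with matrix $\Omega$. Write $\Sigma_p=\mathbb E_paa^T$ and $\Sigma'_q=\mathbb E_qbb^T$. By polar decomposition, $\|K\|_{p,q}$ is the trace norm of $\Sigma_p^{1/2}(\Sigma'_q)^{1/2}$. Thus

$$\Delta(p):=\min_U\|\Sigma_p^{1/2}U-\Omega^{1/2}\|_F^2=\operatorname{tr}\Sigma_p+R-2\|K\|_{p,\mu},\tag{17}$$

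where $U$ ranges over orthogonal matrices and $\|\cdot\|_F$ is the Frobenius norm. This is the squared Bures distance between $\Sigma_p$ and $\Omega$.

Set $k=\max\{1,32c_1N/R\}$. If $c_2$ is large enough, then $k\le R/2$. Call a row law $p$ *deviant* if

$$\mathrm{KL}(p\|\nu)\le3k+1\quad\text{and}\quad\Delta(p)\ge R/25 .$$

Define deviant column laws symmetrically.

Among nonnegative combinations of deviant row laws that are entrywise at most $\nu$, choose one of greatest total mass. It exists because the deviant laws form a compact set; the zero combination is allowed. Do the same for the columns. We claim that at least one of these masses is $1/2$ or more.

Suppose not, and subtract the combinations from $\nu$ and $\mu$. The supports $A,A'$ of the remainders have $\nu(A),\mu(A')>1/2$. Neither supports a deviant law, because a small multiple of such a law could be added to the combination.

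The conditional laws $\nu(\cdot|A)$ and $\mu(\cdot|A')$ are at most $2\nu$ and $2\mu$. Lemma 3 therefore applies to them with the bounds $2R$ and $4$. It gives laws $p,q$, supported on $A,A'$, for which $\mathrm{KL}(p\|\nu)$ and $\mathrm{KL}(q\|\mu)$ are at most $3k+\log2$, and

$$\mathbb E_{p,q}K^2\le8c_1R/k\le R^2/(4N).$$

By (8), $\|K\|_{p,q}\le R/2$.

Neither $p$ nor $q$ is deviant. Hence there are orthogonal $U,U'$ such that $X=\Sigma_p^{1/2}U$ and $Y=(\Sigma'_q)^{1/2}U'$ lie within $\sqrt R/5$ of $\Omega^{1/2}$. Since $\|\Omega^{1/2}\|_F=\sqrt R$,

$$\|K\|_{p,q}\ge\operatorname{tr}X^TY\ge R\big(1-\tfrac25-\tfrac1{25}\big)>R/2 .$$

This contradiction proves the claim.

**The message.** Transposing if necessary and scaling the combination down, we can write $\nu$ as a finite mixture $\sum_{z\ge0}t_zp^z$, with $t_z>0$, $t_0=1/2$, and $p^z$ deviant for $z\ge1$. Let $\wp(z|i)=t_zp^z_i/\nu_i$, so that $W^z_{ij}=t_zp^z_i\mu_jK_{ij}$. Since $\sum t_z\operatorname{tr}\Sigma_{p^z}=R$, (16) and (17) give

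$$\mathbb E\,\rho(W^Z)\le\sum_zt_z\|K\|_{p^z,\mu}=R-\tfrac12\sum_zt_z\Delta(p^z)\le0.99R\le0.995\rho .$$

Finally, $p^0\le2\nu$ and $\wp\{I=i\}\le1000\nu_i$. Hence

$$\mathcal I(Z;I,J)\le\sum_i\wp\{I=i\}\,\mathrm{KL}\big(\wp(\cdot|i)\,\|\,t\big)\le1000\sum_zt_z\,\mathrm{KL}(p^z\|\nu)\le1000(3k+1).$$

This is at most $c_2(1+N/\rho)$ for large enough $c_2$. □

### 5.2 A Sequence of Messages

**Proposition 5.** *If $\operatorname{rank}W\le N$ and $0<\varepsilon\le1$, there is a matrix $M$ with*

$$|M_{ij}|\le1,\qquad\Gamma(M)\le\exp(c_3\sqrt N/\varepsilon),\qquad\langle W,M\rangle\ge(1-\varepsilon)\|W\|_1 .$$

*Proof.* We may assume $\|W\|_1=1$. Apply Lemma 4 to $W$, then to the piece selected by the message, and so on. Stop when the current piece has $\rho\le c_2\sqrt N$, or after $t_*$ messages.

Let $\rho_t$ be the value of $\rho$ after $t$ messages, held constant after stopping. For $t\le t_*$ let $A_t$ be the event $\{\rho_t>c_2\sqrt N\}$. These events decrease with $t$. By (6) and Lemma 4,

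$$\wp(A_t)\le\mathbb E[\rho_t1_{A_t}]\le0.995^tN^{3/2}.$$

Thus the expected number of messages is at most $c\log(2N)$. Choose $t_*$ so that $\wp(A_{t_*})\le\varepsilon/3$.

**Total information.** The function $\Phi(\rho)=\rho/(\rho+\sqrt N)$ is increasing and concave, with values in $[0,1]$. On $A_t$, for $t<t_*$, its conditional expected decrease at the next message is at least

$$\Phi(\rho_t)-\Phi(0.995\rho_t)\ge0.005\,\rho_t\Phi'(\rho_t)\ge\frac{\sqrt N}{800\rho_t}.$$

Summing gives $\mathbb E\sum_{t<t_*}1_{A_t}N/\rho_t\le800\sqrt N$. Let $Z$ now denote the whole sequence of messages. By the chain rule,

$$\mathcal I(Z;I,J)\le c_4\sqrt N.\tag{18}$$

**Truncation.** For each message, divide its probability given $(i,j)$ and the preceding messages by its probability given the preceding messages alone. Let $\xi_z(i)$ be the product of these ratios over the row messages in $z$, and $\zeta_z(j)$ the product over the column messages. Then

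$$\wp(z|i,j)=\wp(z)\xi_z(i)\zeta_z(j).$$

For each $j$ we have $\sum_z\wp(z)\zeta_z(j)=1$, because the summands give the law of the sequence when every row message is drawn without looking at $i$. It follows that $\mathbb E[1/\xi_Z(I)]\le1$. Likewise $\mathbb E[1/\zeta_Z(J)]\le1$.

Since $\log_+s\le\log s+1/s$, (18) gives

$$\mathbb E\big[\log_+\xi_Z(I)+\log_+\zeta_Z(J)\big]\le c_4\sqrt N+2 .$$

Put $\Lambda=3(c_4\sqrt N+2)/\varepsilon$. By Markov's inequality, the probability that either $\xi_Z(I)$ or $\zeta_Z(J)$ exceeds $e^\Lambda$ is at most $\varepsilon/3$. Obtain $\tilde\xi,\tilde\zeta$ from $\xi,\zeta$ by replacing values above $e^\Lambda$ with zero.

**Assembly.** Call $z$ *good* if its final piece $W^z$ has $\rho\le c_2\sqrt N$. For good $z$, let $M^z$ be given by (5) for $W^z$, with $\beta=3c_2\sqrt N/\varepsilon$. Define

$$M_{ij}=\sum_{z\text{ good}}\wp(z)\,\tilde\xi_z(i)\,\tilde\zeta_z(j)\,M^z_{ij}.$$

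Then $|M_{ij}|\le\sum_z\wp(z|i,j)=1$ and $\Gamma(M)\le e^{2\Lambda+2\beta}$.

Let $A$ be the event that $Z$ is good and neither factor is truncated. Its complement has probability at most $2\varepsilon/3$. By (5),

$$1-\langle W,M\rangle\le\wp(A^c)+\mathbb E\big[(1-M^Z_{IJ}\operatorname{sgn}W_{IJ})\,1_{\{Z\text{ good}\}}\big]\le\varepsilon.\qquad\square$$

## 6 Construction of the Subspace

We now prove the first assertion of Theorem 1. Let $\varepsilon=\eta/8$. Take an $\varepsilon$-net $g_1,\dots,g_{m_1}$ of the unit sphere of $\mathsf E$, with $m_1\le(3/\varepsilon)^N$.

**Reduction to a matrix.** Fix pointwise representatives for a basis of $\mathsf E$, and let $T_1,\dots,T_{m_2}$ be the partition generated by the sets $\{g_i\ge0\}$. Each cell corresponds to a subset of the net cut out by a homogeneous half-space of $\mathsf E$. These half-spaces have Vapnik–Chervonenkis dimension at most $N$, so Sauer's lemma [17] gives $m_2\le\sum_{l\le N}\binom{m_1}l\le(m_1+1)^N$.

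The matrix $V_{ij}=\int_{T_j}g_i$ has rank at most $N$. No $g_i$ changes sign on a cell, so every row has $\ell_1$ norm one.

**Treating all rows at once.** Put $\Gamma_0=\exp(c_3\sqrt N/\varepsilon)$. The matrices with $|M_{ij}|\le1$ and $\Gamma(M)\le\Gamma_0$ form a compact convex set. For each row law $p$, Proposition 5 applied to $(p_iV_{ij})$ gives an $M$ in this set with $\sum p_iV_{ij}M_{ij}\ge1-\varepsilon$. By the minimax theorem [18], a single $M$ in the set satisfies

$$\sum_jV_{ij}M_{ij}\ge1-\varepsilon\quad\text{for every }i .$$

**Reducing the rank.** We use the following form of the Johnson–Lindenstrauss lemma [8]. Given $m_0$ vectors of length at most one and $0<s\le1$, some linear map into dimension at most $cs^{-2}\log(2m_0)$ changes their inner products by at most $s$.

Apply it to a factorization of $M/\Gamma_0$, with $s=\varepsilon/\Gamma_0$. We obtain $M'$ with $|M'_{ij}-M_{ij}|\le\varepsilon$ and

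$$\operatorname{rank}M'\le c\,\Gamma_0^2\,\varepsilon^{-2}N^2\log(3/\varepsilon)\le\exp(c\sqrt N/\eta).$$

Let $\mathsf S$ be spanned by the functions $x_i=\sum_jM'_{ij}1_{T_j}$. Its dimension is at most $\operatorname{rank}M'$. We have $\|x_i\|\le1+\varepsilon$ and $\int g_ix_i\ge1-2\varepsilon$. Given $g\in\mathsf E$ of norm one, choose $g_i$ within $\varepsilon$ of it. Then

$$\int g\,\frac{x_i}{1+\varepsilon}\ge\frac{1-2\varepsilon}{1+\varepsilon}-\varepsilon\ge1-4\varepsilon\ge\frac1{1+\eta}.$$

By (4), $\mathsf S$ is $(1+\eta)$-adequate. □

## 7 Bounds on Functionals and Norms

### 7.1 General Functionals

Replacing $x$ by $\tilde x$ as in (2) changes neither $H$ nor membership in $\mathsf D$. Hence $\tilde{\mathsf I}_r\subset\mathsf I_r\subset\tilde{\mathsf I}_{(1+\eta)r}$ for every $r$. This gives (3) and completes the proof of Theorem 1. □

In particular, the discretized intervals $\tilde{\mathsf I}_{1+\eta}$ have coverage probability at least $1-\alpha$, simultaneously over all $\Psi$. Neither $\Psi$ nor $\Xi$ need be convex.

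### 7.2 Linear Functionals

Let $H[x]=\int hx$ with $h\in\mathsf E$, and let $\Xi$ be compact and convex. The dual problem of [20] takes the form

$$v(\mathcal D)=\sup_{\boldsymbol\lambda\in\mathbf R^n}\Big\{\boldsymbol\lambda\cdot\boldsymbol\delta-\max_{\boldsymbol\xi\in\Xi}\boldsymbol\lambda\cdot\boldsymbol\xi-\|h-\boldsymbol\lambda\cdot\mathbf f\|_1\Big\}.$$

Its value is $v(\mathcal P_1)$. This is the minimax theorem applied to $H[x]+\boldsymbol\lambda\cdot(\boldsymbol\delta-\boldsymbol\xi-\mathbf f^*[x])$ on the weak-$*$ compact convex set $\mathsf C_1\times\Xi$.

Suppose some $x'\in\mathsf D$ has $\|x'\|\le r\le1/(1+\eta)$. Then the bracket (1) satisfies

$$0\le v(\tilde{\mathcal P}_1)-v(\mathcal D)\le\frac\eta{1-r}\,\operatorname{length}(\mathsf I_1).\tag{19}$$

To see this, let $x$ solve $\mathcal P_1$, and put $s=\eta/((1+\eta)(1-r))\le1$. The model $(1-s)x+sx'$ lies in $\mathsf D$ and has norm at most $1/(1+\eta)$. Its replacement under (2) is feasible for $\tilde{\mathcal P}_1$, with value at most $v(\mathcal P_1)+s\operatorname{length}(\mathsf I_1)$. □

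### 7.3 Norms

In Parker's ideal body problem [13], one minimizes $\|x\|$ over $\mathsf D$. For this problem (2) gives, for all $\boldsymbol\delta$ and $\Xi$,

$$\inf_{\mathsf D}\|x\|\le\inf_{\mathsf S\cap\mathsf D}\|x\|\le\kappa\inf_{\mathsf D}\|x\|,\tag{20}$$

with $\kappa=1+\eta$.

Conversely, let $\mathsf E$ be the span of the data kernels, and fix a bounded $\Xi$ containing zero. If (20) holds for all $\boldsymbol\delta$, then $\mathsf S$ is $\kappa$-adequate. Indeed, given $x$, take $\boldsymbol\delta=t\,\mathbf f^*[x]$. There is $x_t\in\mathsf S$ with $\|x_t\|\le\kappa t\|x\|+1$ and $\mathbf f^*[x_t]=t\,\mathbf f^*[x]+O(1)$. Any limit point of $x_t/t$ as $t\to\infty$ satisfies (2). □

Thus Theorem 2 also limits every discretization that achieves (20) for all data.

## 8 Lower Bounds

Let $\mathbf f$ be the vector of the first $N$ Rademacher functions. Let $u,u'$ be independent and uniform on $\{-1,1\}^N$. The second moment of $u\cdot u'$ is $N$, and its fourth moment is at most $3N^2$. By Hölder's inequality, $\mathbb E|u\cdot u'|\ge\sqrt{N/3}$.

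For parts (a) and (b) of Theorem 2, let $\tilde x_u\in\mathsf S$ replace the model $\operatorname{sgn}(u\cdot\mathbf f)$. Then

$$\|\tilde x_u\|\le\kappa,\qquad\int(u\cdot\mathbf f)\,\tilde x_u\ge\sqrt{N/3}.\tag{21}$$

### 8.1 Arbitrary Subspaces

We adapt Razborov's trace norm method [14]. Let $M(u,u')$ be the average of $\tilde x_u/\kappa$ over $\{\mathbf f=u'\}$. This matrix has rank at most $m$ and entries in $[-1,1]$. Define

$$\psi(s)=\mathbb E\Big[M(u,u')\prod_j(1+su_ju'_j)\Big]=\sum_l\psi_ls^l .$$

For $|s|\le1$ the product is a probability density, so $|\psi(s)|\le1$. By (21), $\psi_1\ge\sqrt{N/3}/\kappa$.

Regard $M$ as an operator on $L_2$ of the uniform law. Then $\psi_l$ is the sum of its diagonal entries at the Walsh functions of degree $l$. Hence $\sum|\psi_l|$ is at most its trace norm, which is at most $\sqrt m$ by (8).

Truncate $\psi$ at degree $\ell=1+\lfloor\frac12\log_2m\rfloor$. On $[-\frac12,\frac12]$ the error is at most $\sqrt m\,2^{-\ell-1}\le\frac12$, so the truncated polynomial is bounded by $\frac32$ there. Bernstein's inequality says that a polynomial of degree at most $\ell$, bounded by one on $[-1,1]$, has derivative at most $\ell$ at zero. Thus

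$$\sqrt{N/3}\,/\kappa\le\psi_1\le3\ell\le\tfrac32\log_2(4m).$$

This implies (a). □

### 8.2 Piecewise Constant Models

Let $\bar{\mathbf f}$ be the cellwise average of $\mathbf f$. In (21) we may replace $\mathbf f$ by $\bar{\mathbf f}$. Averaging over $u$ and applying Cauchy–Schwarz gives $N/3\le\kappa^2\int|\bar{\mathbf f}|^2$.

Suppose $\bar{\mathbf f}=b$ on a cell of measure $p>0$. By Jensen's inequality,

$$p\,e^{|b|^2}\le\int e^{b\cdot\mathbf f}\le e^{|b|^2/2},$$

so $|b|^2\le2\log(1/p)$. The entropy of a partition into $m$ cells is at most $\log m$. Therefore $\int|\bar{\mathbf f}|^2\le2\log m$, which proves (b). □

### 8.3 The One-Norm

Now let $\tilde x_u$ replace the model $2^N1_{\{\mathbf f=u\}}$, which has $L_1$ norm one. Put $s_u=u\cdot\mathbf f/N$. Then $|s_u|\le1$, $\int s_u\tilde x_u=1$ and $\|\tilde x_u\|_1\le\kappa$. It follows that

$$\int_{\{|s_u|\ge1/(2\kappa)\}}|\tilde x_u|\ge\tfrac12 .$$

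For an Auerbach basis $e_1,\dots,e_m$ of $\mathsf S$ we have $|\tilde x_u|\le\kappa\sum_l|e_l|$. Substitute this bound and average over $u$. Hoeffding's inequality gives $\frac12\le2\kappa m\exp(-N/(8\kappa^2))$, which is (c). □

## 9 Discussion

For fixed $\kappa>1$, the worst-case dimension of a smallest adequate subspace depends strongly on the norm. For a Hilbert norm it is $N$, by the projection argument in [20, section 7.3.3]. For the one-norm it is $\exp(\Theta(N))$, by Theorem 2(c) and the net argument, which works for any norm. For the sup norm it is $\exp(\Theta(\sqrt N))$. In particular, Theorem 1 cannot be extended to all the prior balls considered in [20].

The construction is not an efficient algorithm, and its constants are too large to improve a computation with 30 data. It bounds the number of unknowns, but not the number of inequalities needed to impose $\|x\|\le1$. I do not know the optimal dependence on $\eta$; for very small $\eta$ the net bound is better. The other $L_p$ norms are not treated here.

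**Relation to work on low-rank matrices.** Lovett [11] found large constant submatrices in sign matrices at a cost governed by the square root of the rank, and Rothvoss [16] gave a proof by factorization. Hunter, Milojević, Sudakov and Tomon [7] obtained large zero submatrices in nonnegative matrices with small average and no entries in $(0,1)$. Lemma 3 is an analogue for arbitrary real entries, with a second-moment conclusion. Cancellation between positive and negative entries is handled by (10) and (14).

Section 5 is modeled on the recursion of Nisan and Wigderson [12], with $\rho$ in place of rank. The link between third moments and changes of covariance under linear reweighting, and the use of decompositions of small entropy, come from Eldan's work [4, 5]. The passage from $\Gamma$ to rank in section 6 follows Lee and Shraibman [10].

## A Elementary Inequalities

The function $w$ is continuously differentiable, with $w(0)=1$ and $w'(0)=-1$.

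Inequality (9) follows from $w(s)\ge(1+|s|)/5$. This is immediate for $s\le0$. For $s\ge0$ it reads $3s-7+15e^{-s}\ge0$, and the minimum of the left side is $3\log5-4>0$.

For (10), observe that

$$\partial_\theta\phi_\theta(t)+t\phi_\theta(t)=t|t|\,(w'+w)(\theta t).$$

The function $w'+w$ equals $-s$ for $s\le0$ and $s/2$ for $s\ge0$. The right side is therefore $\theta t^3$ for $t\le0$ and $\theta t^3/2$ for $t\ge0$, as required.

For (15), the derivative of $3t^3-|t|^3$ is at most $12t^2$ in absolute value. Its increment from $t$ to $t+s$ is thus at most $24|s|(t^2+s^2)$. If $|s|\le|t|/48$, then $24|s|t^2\le\frac12|t|^3$. Otherwise $24|s|t^2\le24\cdot48^2|s|^3$. □
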